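\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{model}{Model}
\newtheorem{example}{Example}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Gs}{G_{\rm sub}}
\newcommand{\ks}{k^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}

\title{Adaptive Queries Close a Statistical--Computational Gap\\ in Stochastic Block Models with Many Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact recovery in the stochastic block model with $n$ vertices and $n^\kappa$ communities, $0<\kappa<1/2$, through an oracle that returns each neighbor of a queried vertex with constant probability $w$. A vertex has about $d$ neighbors outside its community and $a=d^\theta$ inside it, with $\theta<1$. Put $T=a^2/d$. Assume that $4(1-\kappa)(1-\theta)<1$ and that $d$ lies between a sufficiently large power of $\log n$ and a sufficiently small power of $n$. We prove that $(1\pm o(1))\,n\log a/(wa)$ queries are necessary for every learner and sufficient for an adaptive polynomial-time learner. Without adaptivity, exhaustive search loses at most a logarithmic factor. However, for every non-adaptive design with at most $(1-\eps)n/T^2$ queries, polynomials of degree $n^{\Omega(1)}$ cannot tell whether two vertices share a community. When $\theta<2/3$, this barrier lies a power of $d$ above the information limit and is tight up to logarithmic factors. Thus, with low-degree polynomials as the proxy for efficient non-adaptive inference, adaptivity removes a statistical--computational gap. Suppose next that the learner also sees a subsampled graph with in-community degree $d^\nu$, $0<\nu<1-\theta$. This graph determines the communities but lies below the Kesten--Stigum bound. Then $n^{1-\Omega(1)}$ adaptive queries give exact recovery in polynomial time, even for polylogarithmic $d$, while the non-adaptive barrier persists up to $n/(2T^2)$ queries.
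\end{abstract}

\xhdr{Keywords} Stochastic block model, Adaptive querying, Statistical--computational gaps, Low-degree polynomials

\section{Introduction}

The stochastic block model (SBM)~\cite{HLL} is the standard setting for asking when communities can be recovered from a network. The question has a statistical side and a computational side. With two communities, exact recovery has a sharp information-theoretic threshold~\cite{ABH}, and efficient algorithms attain it~\cite{AS}. With many communities the two sides separate. Exhaustive search works far below the Kesten--Stigum (KS) bound, but when there are polynomially fewer than $\sqrt n$ communities, efficient algorithms appear to stop at that bound~\cite{DKMZ,CX,CMSW}.

Often the network must first be collected, one local measurement at a time. Basu, Mukherjee, Oettershagen and Thejaswi~\cite{BMOT} model this with a noisy neighborhood oracle, optionally supplemented by a subsampled copy of the graph. For two communities and logarithmic degree, they exhibit parameters where adaptive queries beat uniform ones information-theoretically. With the oracle alone, they show that the gain is at most a constant factor. They leave open what adaptivity can achieve in broader SBM regimes.

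We ask a question that arises once many communities are allowed: \emph{can adaptivity make inference computationally easier, even where it adds almost no information?} We show that it can. In a range of parameters, a non-adaptive learner can collect enough data with a nearly optimal budget, but low-degree methods cannot decode that data, however the queries are placed. A learner that follows the edges it has seen decodes in polynomial time, and its budget is optimal including the leading constant.

Let there be $K\le\sqrt n$ communities. Let $a$ and $d$ be, to first order, the expected numbers of neighbors inside and outside a vertex's community, and let $w$ be the oracle reliability. Put
\[
T=\frac{a^2}{d},\qquad \ks=\frac{n\log a}{wa}.
\]
For $a\ll d$, the KS bound for the full graph is $T=1$. Throughout we assume $\log^2n\le a\le d\le Kn^{-\Omega(1)}$.

\medskip\noindent\textbf{We make three contributions.}

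\xhdr{($i$) A computational barrier for every non-adaptive design}
No learner succeeds with $(1-\eps)\ks$ queries, and a non-adaptive learner with unbounded time needs at most about $\log n/\log a$ times that budget (Theorem~\ref{thm:it}). Suppose now that $T\ge\log^8n$ and $KT\le n^{1/2-\Omega(1)}$. Then low-degree polynomials fail on every non-adaptive design with at most $(1-\eps)n/T^2$ queries (Theorem~\ref{thm:ld}). A non-adaptive polynomial-time algorithm succeeds with $(n/a+n/T^2)\log^5n$ queries (Proposition~\ref{prop:na}).

\xhdr{($ii$) Oracle-only access: adaptivity closes the gap}
Under an explicit condition~\eqref{S}, an adaptive polynomial-time algorithm succeeds with $(1+\eps)\ks$ queries (Theorem~\ref{thm:main}). For $K=\lfloor n^\kappa\rfloor$ and $a=d^\theta$, the condition holds if $4(1-\kappa)(1-\theta)<1$ and $(\log n)^C\le d\le n^{1/C}$ for a large constant $C$. In Example~\ref{ex:main}, which is denser, two rounds of queries achieve exact recovery with a budget below $n^{5/6}$. The barrier for one round is $n^{1-8\eps}$, where $\eps>0$ is as small as we like.

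\xhdr{($iii$) Subsampled graph plus oracle access: crossing the KS bound}
In the same range of $\kappa,\theta,d$, give the learner a subsample with in-community degree $d^\nu$, $0<\nu<1-\theta$. No queries are then needed information-theoretically, yet the low-degree barrier survives $n/(2T^2)$ non-adaptive queries. In contrast, $n^\gamma$ adaptive queries suffice in polynomial time, for a constant $\gamma<1$ that does not depend on $d$ (Theorem~\ref{thm:sub}).

\begin{table}[t]
\centering
\caption{Summary of results. The oracle-only rows hold under the assumptions of Corollary~\ref{cor:region}, and the other rows under those of Theorem~\ref{thm:sub}. Here $\eps>0$ is any small constant.}
\label{tab}
\medskip
\resizebox{\textwidth}{!}{%
\begin{tabular}{llllll}
\toprule
\textbf{Setting}&\textbf{Acquisition}&\textbf{Computation}&\textbf{\#Queries}&\textbf{Outcome}&\textbf{Result}\\
\midrule
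Oracle only&Any&Unbounded&$(1-\eps)\ks$&Impossible&Thm.~\ref{thm:it}\\
Oracle only&Non-adaptive&Unbounded&$(1+\eps)n\log n/(wa)$&Exact recovery&Thm.~\ref{thm:it}\\
Oracle only&Non-adaptive&Low degree&$(1-\eps)n/T^2$&Fails&Thm.~\ref{thm:ld}\\
Oracle only&Non-adaptive&Polynomial time&$(n/a+n/T^2)\log^5n$&Exact recovery&Prop.~\ref{prop:na}\\
Oracle only&Adaptive&Polynomial time&$(1+\eps)\ks$&Exact recovery&Thm.~\ref{thm:main}\\
\midrule
Subsample + oracle&None&Unbounded&$0$&Exact recovery&Thm.~\ref{thm:sub}\\
Subsample + oracle&Non-adaptive&Low degree&$n/(2T^2)$&Fails&Thm.~\ref{thm:sub}\\
Subsample + oracle&Adaptive&Polynomial time&$n^\gamma$, $\gamma<1$&Exact recovery&Thm.~\ref{thm:sub}\\
\bottomrule
\end{tabular}}
\end{table}

\smallskip
Table~\ref{tab} collects these statements. The main text gives proof sketches, and the appendix gives full proofs.

\xhdr{Technical challenges}
Two vertices can be compared by exploring their neighborhoods to a large depth and counting collisions. This is expensive. To reach the budget $\ks$, we must label about $\ks$ seed vertices at an average cost of $1+o(1)$ queries each.

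\emph{The snowball cascade.}
We resolve this by trading depth for the number of seeds. A few deeply explored vertices in each community label a larger set that is explored one level less deeply. That set labels a still larger one, and so on. The last set is explored to depth one, and it accounts for almost the whole budget. The set of queried vertices depends on the data, but each test statistic is a fixed function of the graph and the oracle's coins. The analysis therefore has no selection bias to control.

For the lower bound, the difficulty is that a design makes the observed graph very inhomogeneous. We use a vertex weight that is about $T$ times larger on queried vertices to control all long paths in a cumulant expansion.

\xhdr{Related Work}
The two observation models come from~\cite{BMOT}, as does the idea of spending a final round on the few vertices that remain uncertain. Information-theoretic gains from adaptivity were shown earlier for pair sampling by Yun and Proutiere~\cite{YP14,YP19} and for label queries by Gadde et al.~\cite{GEAO}. Clustering with noisy pair queries shows a gap between the best known efficient and inefficient budgets~\cite{MS}. The effect of random labels on the hard phase is studied in~\cite{ZMZ}.

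The closest computational work is by Chin, Mossel, Sohn and Wein~\cite{CMSW}, building on~\cite{SW25}. For a fully observed graph with $K\le n^{1/2-\Omega(1)}$, they prove that the KS bound is the low-degree threshold. They also show that the information-theoretic threshold is governed by the in-community degree. Our lower bound extends this kind of hardness to arbitrary non-adaptive neighborhood designs. Its proof uses the cumulant inequality of Schramm and Wein~\cite{SW22}, which Luo and Gao~\cite{LG} applied to block models. Mardia, Verchand and Wein~\cite{MVW} prove non-adaptive low-degree lower bounds for planted clique detection and ask whether adaptivity helps there. We do not address planted clique. We know of no earlier result for community recovery in which adaptive queries attain the information limit efficiently while every non-adaptive design with a polynomially larger budget is low-degree hard.

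Several ingredients of our algorithms are borrowed. Following edges outward is snowball sampling~\cite{Goo}. Comparing neighborhoods by their collisions underlies expansion testing~\cite{GR}, sphere comparison~\cite{AS}, and clustering oracles~\cite{GKLMS}. Those oracles need clusters of small outer conductance, whereas most edges leave our communities. We count paths through disjoint layers, as in color coding~\cite{AYZ,HS}, and amplify over disjoint pieces of the graph, as in~\cite{CMSW}.

\section{Preliminaries}\label{sec:prelim}

The vertex set is $V=[n]$. The labels $\sigma_v$ are independent and uniform on $[K]$, and $V^b=\{v:\sigma_v=b\}$. Given the labels, each pair is an edge of $G$ independently, with probability $p$ inside a community and $q<p$ across communities. We set
\[
m=n/K,\qquad a=m(p-q),\qquad d=nq,\qquad T=a^2/d .
\]
Logarithms are natural, and w.h.p.\ means with probability $1-o(1)$. We assume throughout that, for some constant $c_0>0$,
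\begin{equation}\label{A}
\log^2n\le a\le d\le Kn^{-c_0},\qquad K\le\sqrt n. \tag{A}
\end{equation}
\emph{Exact recovery} means outputting the partition $\{V^1,\dots,V^K\}$. The learner knows the model parameters.

\medskip\noindent\textbf{Observation models.} We use the two models of~\cite{BMOT}. The reliability $w\in(0,1]$ is a constant.

\begin{model}[Oracle only]\label{m1}
The learner makes at most $k$ queries. A query at $v$ returns each neighbor of $v$ in $G$ independently with probability $w$, using fresh coins, and returns nothing else.
\end{model}

\begin{model}[Subsampled graph and oracle]\label{m2}
The learner also sees $\Gs$, which keeps each edge of $G$ independently with probability $s$. Model~\ref{m1} is the case $s=0$.
\end{model}

A \emph{round} is a batch of simultaneous queries. A \emph{non-adaptive design} is a multiset of queries fixed in advance. Designs randomized independently of the data are covered by conditioning.

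\medskip\noindent\textbf{Low-degree polynomials.} Fix a non-adaptive design. The data form a vector $Y$ of bits: the entries of $\Gs$ and, for each query and each vertex, whether that vertex was returned. For $u\ne v$ define
\[
\Adv_{\le D}(u,v)=\sup_{\deg f\le D}\frac{\E[f(Y)\mid\sigma_u=\sigma_v]-\E[f(Y)\mid\sigma_u\ne\sigma_v]}{\sqrt{\E f(Y)^2}} .
\]
The squared degree-$D$ correlation with $\one\{\sigma_u=\sigma_v\}$ used in~\cite{SW22,CMSW} equals $K^{-1}(1-K^{-1})\Adv_{\le D}^2$. Showing that $\Adv_{\le D}=o(1)$ is therefore stronger than showing that this correlation vanishes. Such a bound for $D=n^{\Omega(1)}$ is standard evidence against polynomial-time algorithms~\cite{Wei}. Our theorems about $\Adv$ are unconditional. Their extension to all efficient algorithms is conjectural.

\section{Community Recovery from the Oracle Alone}\label{sec:oracle}

We first locate the information limit and the non-adaptive computational barrier. We then show that adaptive queries reach the former in polynomial time.

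\subsection{Non-Adaptive Oracle Access}

When computation is free, adaptivity saves at most a factor $(1+o(1))\log n/\log a$. This factor is a constant if $a=n^{\Omega(1)}$.

\begin{theorem}[Information limits]\label{thm:it}
Assume \eqref{A} and fix $\eps\in(0,1)$. In Model~\ref{m1}:
\begin{enumerate}
\item[(a)] Every learner, adaptive or not, with $k\le(1-\eps)\ks$ achieves exact recovery with probability $o(1)$.
\item[(b)] If $\lceil(1+\eps)n\log n/(wa)\rceil$ fixed vertices are queried once each, exhaustive search achieves exact recovery w.h.p.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Below $\ks$, some vertex is neither queried nor returned by a member of its community, and its label cannot be guessed. For (b), the communities are exactly the maximal sets of size at most $2m$ that expand well in the observed graph.
\end{proof}

Low-degree methods can need far more queries. We state the bound for both models at once.

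\begin{theorem}[Low-degree barrier]\label{thm:ld}
Assume \eqref{A} and fix $\eps\in(0,1)$. Suppose that $T\to\infty$, that $KT\le n^{1/2-\eps}$, and that
\[
sT+\frac knT^2\le1-\eps .
\]
Then for large $n$, every non-adaptive design with at most $k$ queries, all $u\ne v$, and all $D\le n^{\eps/10}$,
\[
\Adv_{\le D}(u,v)^2\le n^{-\eps/6}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
The advantage is bounded by a sum of squared cumulants indexed by 2-connected graphs. Along a path, a subsampled edge multiplies the contribution by $sT$, and a visit to a queried vertex multiplies it by $kT^2/n$. The hypothesis makes the sum over paths converge. Each independent cycle then costs a factor $D^{O(1)}K^2T^2/n$.
\end{proof}

For $s=0$, the barrier $n/T^2$ exceeds $\ks$ once $T^2\log a\ll a$. In that case it is tight up to logarithmic factors.

\begin{proposition}\label{prop:na}
Assume \eqref{A} and $T\ge\log^8n$. In Model~\ref{m1}, a non-adaptive polynomial-time algorithm achieves exact recovery w.h.p.\ with $k=\lceil(n/a+n/T^2)\log^5n\rceil$ queries.
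\end{proposition}

\subsection{Adaptive Oracle Access}

Algorithm~\ref{alg} is built from a single test, which compares a vertex with a set of vertices of known label.

\xhdr{The collision test}
Put
\[
R=\lceil10\log n\rceil,\qquad H=\lceil\log n\rceil,\qquad N=2\lfloor n/(100\log^2n)\rfloor,\qquad V_0=\{1,\dots,\lfloor n/2\rfloor\}.
\]
Inside $V\setminus V_0$, fix $R$ disjoint \emph{copies}. Each copy consists of disjoint layers $L_1,\dots,L_{H-1}$, $L'_1,\dots,L'_{H-1}$ and $L_*$, all of size $N$, together with a perfect matching of $L_*$.

The test runs on either of two edge sources. For the oracle, a step from $z$ to $z'$ is present if the first query at $z$ returns $z'$, and we set $\rho=w$. For $\Gs$, a step is an edge of $\Gs$, and we set $\rho=s$. The layered analogues of $a,d,T$ are
\[
\alpha=\frac{\rho N}{n}\,a,\qquad \delta=\frac{\rho N}{n}(a+d),\qquad \tau=\frac{\alpha^2}{\delta}.
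\]

Let $u\in V_0$, let $U\subseteq V_0\setminus\{u\}$ have size $t$, and let $1\le i\le j\le H$. For $z\in L_*$, let $x(z)$ count the paths from $u$ through $L_1,\dots,L_{i-1}$ to $z$. Let $y(z)$ count the paths from $U$ through $L'_1,\dots,L'_{j-1}$ to $z$. Define
\[
Z=\sum_{\{z,z'\}\text{ matched}}\bigl(x(z)-x(z')\bigr)\bigl(y(z)-y(z')\bigr),\qquad \Lambda=\frac{Kt\,\alpha^{i+j}}{N}.
\]
The \emph{$(i,j)$-test of $u$ against $U$} accepts if $Z\ge\Lambda/2$ in a majority of the copies. Taking differences removes the background collisions without requiring the degrees of unqueried vertices.

\begin{lemma}\label{lem:test}
There is an absolute constant $A\ge2$ for which the following holds when $n$ is large. Condition on the labels of $V_0$, and suppose that all vertices of $U$ have label $c$. Assume that
\begin{align}
&\alpha\ge A,\qquad \textstyle\sum_{l=1}^j\tau^{-l}\le\sqrt K/A,\label{C1}\\
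&t\ge A\max\bigl\{N/(K\alpha^{i+j}),\ N/(K^2\tau^{i+j})\bigr\},\label{C2}\\
&t(K\alpha^j+\delta^j)\le N.\label{C3}
\end{align}
Then, with probability at least $1-n^{-4}$, the test accepts if and only if $\sigma_u=c$.
\end{lemma}

\xhdr{The cascade}
Take $\rho=w$. To \emph{explore $z\in V_0$ to depth $r$}, first query $z$. Then, in every copy, query the returned vertices in $L_1$ and $L_1'$. Next query the vertices that these return in $L_2$ and $L_2'$ respectively, and continue through layer $r-1$. Stored responses are reused, so no vertex is queried twice. This takes $r$ rounds and determines all path counts from $z$ of length at most $r$.

By \eqref{C2}, the number of depth-$r$ seeds per community needed to label vertices explored to depth $r-1$ is
\[
t_r=\Bigl\lceil A\max\bigl\{N/(K\alpha^{2r-1}),\ N/(K^2\tau^{2r-1})\bigr\}\Bigr\rceil .
\]

\begin{alg}[Snowball cascade]\label{alg}
The input is a pair of depths $2\le g\le h$ and a fixed target set $S\subseteq V_0$.
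\begin{enumerate}
\item Fix disjoint sets $S_g,\dots,S_h\subseteq V_0\setminus S$ with $|S_r|=\lceil20Kt_r\log n\rceil$, and put $S_{g-1}=S$.
\item For $g-1\le r\le h$, explore every vertex of $S_r$ to depth $r$.
\item Cluster $S_h$ by running the $(h-1,h)$-test on all pairs of its vertices. Name the classes.
\item For $r=h,h-1,\dots,g$, let $U_{r,c}$ be the first $t_r$ vertices of $S_r$ in class $c$. Give each $u\in S_{r-1}$ the label $c$ for which the $(r-1,r)$-test against $U_{r,c}$ accepts.
\end{enumerate}
\end{alg}

The cascade can start when one seed per community is enough at some affordable depth. We therefore require an integer $h\ge2$ such that
\begin{equation}\label{S}
T\ge\log^8n,\qquad
\Bigl(\frac a{\log^3n}\Bigr)^{2h-1}\ge\frac nK,\qquad
\Bigl(\frac T{\log^3n}\Bigr)^{2h-1}\ge\frac n{K^2},\qquad
Kd^{h-1}\le\frac n{a\log^6n}. \tag{S}
\end{equation}

\begin{lemma}\label{lem:cascade}
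Assume \eqref{A} and \eqref{S}, and let $2\le g\le h$ and $|S|\le n/4$. Algorithm~\ref{alg} runs in polynomial time and $h$ rounds, and w.h.p.\ labels $S$ correctly up to renaming. Exploring $S_g,\dots,S_h$ takes w.h.p.\ at most
\begin{equation}\label{overhead}
\Bigl(Kd^{h-1}+m+\frac n{a\tau^{g-1}}\Bigr)\log^4n
\end{equation}
queries. Exploring $S$ takes $|S|$ queries if $g=2$, and w.h.p.\ at most $|S|d^{g-2}\log^2n$ queries in general.
\end{lemma}

\begin{theorem}[Adaptivity attains the information limit efficiently]\label{thm:main}
Assume \eqref{A} and \eqref{S}, and fix $\eps>0$. In Model~\ref{m1}, a polynomial-time learner achieves exact recovery w.h.p.\ with at most $(1+\eps)\ks$ queries in $h+1$ rounds. With $(1+\eps)n\log n/(wa)$ queries, $h$ rounds suffice.
\end{theorem}

\begin{proof}[Proof sketch]
Run the cascade with $g=2$ and $|S|\approx(1+\eps/2)\ks$. The overhead \eqref{overhead} is $o(\ks)$. No vertex has more than a constant number of neighbors in any community other than its own. Hence the responses of $S$ identify all but $n/a$ labels, and we query the remaining vertices directly.
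\end{proof}

\xhdr{Where the gap closes}
Fix constants
\begin{equation}\label{region}
0<\kappa<\tfrac12,\qquad \theta<1,\qquad 4(1-\kappa)(1-\theta)<1 ,
\end{equation}
which force $\theta>1/2$. We consider the scaling
\begin{equation}\label{scaling}
K=\lfloor n^\kappa\rfloor,\qquad a=d^\theta,\qquad(\log n)^C\le d\le n^{1/C}.
\end{equation}

\begin{corollary}\label{cor:region}
Assume \eqref{region} and \eqref{scaling} with $C=C(\kappa,\theta)$ large enough. In Model~\ref{m1}, the query complexity of exact recovery is $(1+o(1))\ks$, and an adaptive polynomial-time learner attains it. For each fixed $\eps>0$, every non-adaptive design with at most $(1-\eps)n/T^2$ queries has $\Adv_{\le D}(u,v)=o(1)$ for all $u\neq v$, with $D=n^{\Omega(1)}$.
\end{corollary}

The ratio between $n/T^2$ and $\ks$ is $wd^{2-3\theta}/\log a$. So for $\theta<2/3$ the non-adaptive problem has a statistical--computational gap, and adaptivity closes it. Such values of $\theta$ satisfy \eqref{region} for every $\kappa\in(1/4,1/2)$. As $\kappa\to1/2$, the region expands to all $\theta>1/2$, which is the whole range above the KS bound.

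\begin{example}\label{ex:main}
Fix $0<\eps<1/36$ and take
\[
K=\lfloor n^{1/2-5\eps}\rfloor,\qquad d=n^{1/3},\qquad a=n^{1/6+2\eps},\qquad\text{so that } T=n^{4\eps}.
\]
Then \eqref{A} holds and $KT\le n^{1/2-\eps}$. Condition \eqref{S} holds with $h=2$, since $a^3=n^{1/2+6\eps}$, $T^3=n^{12\eps}$ and $Kd\le n^{5/6-5\eps}$. A budget of order $n^{5/6-2\eps}\log n$ is necessary. It is sufficient in one round with exhaustive search, and in two rounds with polynomial time. With one round, low-degree polynomials fail at every budget up to $n^{1-8\eps}/2$.\hfill$\Diamond$
\end{example}

\section{Community Recovery with an Additional Subsampled Graph}\label{sec:sub}

We now turn to Model~\ref{m2}. We keep \eqref{region} and \eqref{scaling}, fix $\nu\in(0,1-\theta)$, and set $s=d^{\nu-\theta}$. The subsample has in-community degree about $sa=d^\nu$. Its KS parameter is $sT=d^{\nu+\theta-1}$, which tends to zero.

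\subsection{Why Do Non-Adaptive Queries Leave the Problem Hard?}

The subsample already contains all the information that is needed. The obstacle is computational, and a non-adaptive design adds only $kT^2/n$ to the quantity $sT$ in Theorem~\ref{thm:ld}.

\begin{lemma}\label{lem:subhard}
If $C=C(\kappa,\theta,\nu)$ is large enough, exhaustive search achieves exact recovery from $\Gs$ alone w.h.p. Moreover, every non-adaptive design with $k\le n/(2T^2)$ has $\Adv_{\le D}(u,v)=o(1)$ for all $u\ne v$, with $D=n^{\Omega(1)}$.
\end{lemma}

\subsection{Adaptive Queries Cross the Barrier with a Polynomially Smaller Budget}

Define
\begin{equation}\label{exponents}
\phi=\max\Bigl\{\frac{1-\kappa}{2\theta},\ \frac{1-2\kappa}{2(2\theta-1)}\Bigr\},\qquad
\beta=\frac{\kappa\nu}{1-\theta},\qquad
\gamma^\star=\max\Bigl\{\kappa+\phi,\ 1-\frac{\beta(2\theta-1)}{2\theta}\Bigr\}.
\end{equation}
Condition \eqref{region} gives $\phi<1-\kappa$, so $\gamma^\star<1$.

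\begin{lemma}\label{lem:subeasy}
For each $\gamma>\gamma^\star$, if $C=C(\kappa,\theta,\nu,\gamma)$ is large enough, an adaptive polynomial-time learner achieves exact recovery w.h.p.\ with at most $n^\gamma$ queries.
\end{lemma}

\begin{proof}[Proof sketch]
Paths in $\Gs$ of length up to about $\log K/\log(d/a)$ are informative even below the KS bound. Using them, about $n^{1-\beta}$ labeled seeds suffice to label all other vertices. We produce these seeds with the oracle, stopping the cascade at an intermediate depth.
\end{proof}

The two lemmas together give the separation.

\begin{theorem}\label{thm:sub}
Fix $\kappa,\theta$ satisfying \eqref{region}, and fix $\nu\in(0,1-\theta)$ and $\gamma\in(\gamma^\star,1)$. There is a constant $C$ such that, under \eqref{scaling} and with $s=d^{\nu-\theta}$, the following hold in Model~\ref{m2}.
\begin{enumerate}
\item Exact recovery is information-theoretically possible with no queries.
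\item For every non-adaptive design with at most $n/(2T^2)$ queries, polynomials of degree $n^{\Omega(1)}$ have advantage $o(1)$ on every pair.
\item With $n^\gamma$ adaptive queries, exact recovery is achievable w.h.p.\ in polynomial time.
\end{enumerate}
\end{theorem}

For instance, $\kappa=2/5$, $\theta=3/4$ and $\nu=1/5$ give $\gamma^\star<0.9$ and $T^2=d$. With $d=(\log n)^C$, a budget of $n^{0.9}$ adaptive queries suffices. The low-degree barrier withstands $n/(2\log^Cn)$ non-adaptive queries.

\section{Conclusion}

In block models with many communities, the value of adaptive data collection can be almost entirely computational. Under \eqref{A} and \eqref{S}, following observed edges attains the optimal query budget in polynomial time. In Example~\ref{ex:main}, exhaustive search needs no adaptivity to reach the same order, while non-adaptive low-degree methods need polynomially more queries.

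\xhdr{Scope and Limitations}
The computational lower bounds concern low-degree polynomials. They do not prove hardness for all polynomial-time algorithms, and the low-degree heuristic has known exceptions in other problems~\cite{HW}. We assume known parameters, polynomially many communities, and at least polylogarithmic degree. Our results therefore do not determine the two-community constants left open in~\cite{BMOT}. Condition \eqref{S} is only shown to be sufficient, and we do not claim that $\gamma^\star$ is optimal.

\xhdr{Future Work}
The main open question is whether a gap survives adaptivity when $1/2<\theta<2/3$ and $4(1-\kappa)(1-\theta)>1$. Showing that it does would require computational lower bounds against adaptive learners. It would also be interesting to know whether each additional round can save a further polynomial factor.

\newpage
\appendix

\section{Omitted proofs from Section~\ref{sec:oracle}}

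Throughout, $n$ is large. Assumption \eqref{A} implies
\[
p-q=a/m\le n^{-c_0},\qquad mq=d/K\le n^{-c_0},\qquad q\le n^{-c_0}(p-q),\qquad \ks/K\ge n^{c_0}.
\]
By the Chernoff bound, a fixed set of $\ell\ge Kn^{c_0}$ vertices has $(1+o(1))\ell/K$ vertices in every community w.h.p. We also use that a sum $X$ of independent Bernoulli variables with $\E X\ge\mu\ge j>0$ satisfies
\begin{equation}\label{tail}
\Pr(X\le j)\le e^{-\mu}(e\mu/j)^j.
\end{equation}

\subsection{Two basic lemmas}

Put $J=\lceil3/c_0\rceil$.

\begin{lemma}\label{lem:basic}
W.h.p.\ the following hold in $G$.
\begin{enumerate}
\item[(i)] All degrees are at most $3d$.
\item[(ii)] No vertex has more than $J$ neighbors in a community other than its own.
\item[(iii)] Every set $W$ with $|W|\le2m$ spans at most $J|W|$ edges joining different communities.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on labels for which all communities have size $(1+o(1))m$. Expected degrees are at most $(2+o(1))d$, and $d\ge\log^2n$, so (i) follows from the Chernoff bound. Statement (ii) fails with probability at most $nK(2mq)^J=o(1)$. Statement (iii) fails with probability at most
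\[
\sum_{1\le j\le2m}n^j\Bigl(\frac{ej^2q}{2Jj}\Bigr)^{Jj}\le\sum_{j\ge1}\bigl(n(emq/J)^J\bigr)^j\le\sum_{j\ge1}n^{-2j}=o(1).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:finish}
Fix $\eps>0$. Let $S$ be a fixed set of $o(n)$ vertices, each queried once. Given the labels of $S$, the following can be done w.h.p.\ in polynomial time.
\begin{enumerate}
\item[(a)] If $|S|\ge(1+\eps)n\log n/(wa)$, recover all labels with no further queries.
\item[(b)] If $|S|\ge(1+\eps)\ks$, recover all labels with one more round of at most $n/a$ queries.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $v\notin S$ \emph{settled} if it is returned by more than $J$ vertices of $S\cap V^{\sigma_v}$. By Lemma~\ref{lem:basic}(ii), the learner can recognize settled vertices and read off their labels. Condition on typical labels. The events that the various vertices are settled are then independent, and the relevant count has mean at least $(1-o(1))|S|wa/n$.

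In case (a), \eqref{tail} shows that a vertex is unsettled with probability at most $n^{-1-\eps/2}$. A union bound finishes this case.

In case (b), that probability is at most $a^{-1-\eps/2}$. Hence w.h.p.\ at most $n/a$ vertices are unsettled, and each community has at least $m/2$ settled vertices. Query each unsettled vertex afresh. Given the labels, pairs outside $S$ are independent of the responses of $S$. So the number of settled vertices of its own community that such a query returns is binomial with mean at least $wa/2$. This number exceeds $J$ with probability $1-n^{-\omega(1)}$, and Lemma~\ref{lem:basic}(ii) again identifies the label.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:it}}

\emph{Part (a).} We may assume that the learner is deterministic. We give it the label of each vertex it queries. We also give it the labels of a fixed set $V_\circ$ of $\lceil2K\log n\rceil=o(\ks)$ vertices. W.h.p.\ $V_\circ$ meets every community, so it suffices to show that the label vector $\sigma$ is recovered with probability $o(1)$.

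Call a vertex \emph{hidden} if it lies outside $V_\circ$ and is never queried. Call a label $b$ \emph{free} for $v$ if no queried vertex of label $b$ returned $v$. The choice of queries contributes no factor to the likelihood. Every observed pair has an endpoint of known label. Hence the hidden labels are independent given the transcript. For hidden $v$, the posterior probabilities of its free labels are proportional to
\[
\pi_b=\prod_{u\in V^b\text{ queried}}\frac{1-\rho_up}{1-\rho_uq},\qquad\rho_u=1-(1-w)^{r_u}\le wr_u,
\]
where $r_u$ is the number of queries at $u$. If $k_b$ queries were made in $V^b$, then
\[
\exp(-(1+o(1))wpk_b)\le\pi_b\le1 .
\]

Put $k_0=\lfloor(1-\eps/2)\ks/K\rfloor$, and call $b$ \emph{light} if $k_b\le k_0$. At least $\eps K/2$ labels are light, and each light label has $\pi_b\ge1/a$. If $v$ has degree at most $3d=o(K)$, then at least $\eps K/4$ light labels are free for $v$. Every free label of $v$ then has posterior probability at most $\eta:=4a/(\eps K)=o(1)$.

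It follows that if some hidden $v$ of degree at most $3d$ has $\sigma_v$ free, the posterior mass of the true $\sigma$ is at most $\eta$. The probability that the learner outputs $\sigma$ while $\sigma$ has posterior mass at most $\eta$ is itself at most $\eta$. By Lemma~\ref{lem:basic}(i), it remains to show that w.h.p.\ some hidden vertex has its own label free.

Condition on typical labels and generate the responses in order. Given the past, distinct pairs are independent. Suppose that $v$ has not been queried and has not been returned by a member of its community. A query at another vertex of that community then returns $v$ with conditional probability at most $wp$. We can therefore couple the process with independent uniform variables $\xi_{v,j}$ so that the $j$th query in $V^{\sigma_v}$ returns such a $v$ only if $\xi_{v,j}\le wp$.

Call $v$ \emph{lucky} if $\xi_{v,j}>wp$ for all $j\le k_0$. This has probability $(1-wp)^{k_0}\ge a^{-1+\eps/3}$. Since $m/a\ge n^{c_0}$, w.h.p.\ every community has at least $\frac12ma^{-1+\eps/3}$ lucky vertices. Whichever communities turn out to be light, they contain at least $\frac\eps4na^{-1+\eps/3}>k+|V_\circ|$ lucky vertices. One of these is hidden, and its own label is free.

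\medskip\noindent\emph{Part (b).} Call a set $W$ \emph{robust} if $|W|\le2m$ and every nonempty $X\subset W$ with $|X|\le|W|/2$ has more than $2J|X|$ observed edges to $W\setminus X$. We show that w.h.p.\ the communities are exactly the maximal robust sets.

On the event of Lemma~\ref{lem:basic}, a robust set lies in one community. Indeed, suppose that no community contains more than half of $W$. Summing over the sets $X=W\cap V^b$ shows that $W$ spans more than $J|W|$ edges between communities, contradicting (iii). If instead $V^b$ contains more than half of $W$ but not all of it, then $X=W\setminus V^b$ contradicts (ii).

It remains to show that every community is robust. Condition on typical labels. The number $t_b$ of queried vertices in $V^b$ satisfies $t_bwp\ge(1+\eps/2)\log n$. Pairs in $V^b$ with a queried endpoint are observed as edges independently, each with probability at least $wp$. Let $X\subset V^b$ with $1\le|X|\le|V^b|/2$, and let $\eta'>0$ be a small constant depending on $\eps$.

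If $X$ has at most $\eta't_b$ queried vertices, its cut has mean at least $(1-\eta')t_bwp|X|\ge(1+\eps/4)|X|\log n$. By \eqref{tail}, the cut has size at most $2J|X|$ with probability at most $n^{-(1+\eps/5)|X|}$. There are at most $n^j$ sets of size $j$, so the union bound is $o(1)$.

Otherwise the cut has mean at least $\eta't_bwp|V^b|/2=\Omega(m\log n)$. The failure probability is then $e^{-\Omega(m\log n)}$, and there are at most $K2^{2m}$ such sets.\qed

\subsection{Proof of Theorem~\ref{thm:ld}}

Let $S$ be the set of queried vertices. Put $s_e=1$ if the pair $e$ meets $S$, and $s_e=s$ otherwise. Pairs with $s_e=0$ are ignored. Let $Y'_e$ be the entry of $G$ when $e$ meets $S$, and the entry of $\Gs$ otherwise.

Each observed bit is an entry of $Y'$, possibly multiplied by an independent coin. Averaging a polynomial over these coins preserves its conditional means and increases neither its degree nor its second moment. So we may assume that $f$ is a multilinear polynomial in $Y'$. Write $I_e$ for the indicator that the ends of $e$ have the same label, and put $\bar I_e=I_e-1/K$. Given $\sigma$, the $Y'_e$ are independent Bernoulli variables with means $\mu_e=s_e(q+(p-q)I_e)$. Let $e_0=\{u,v\}$ and $\chi=\bar I_{e_0}$.

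\paragraph{Step 1: The cumulant bound.}
This is the inequality of~\cite{SW22}, which we rederive for unequal edge probabilities. Expanding $f$ around $\mu$ and using Jensen's inequality gives
\[
\E f^2=\E\sum_F(\partial_Ff(\mu))^2\prod_{e\in F}\mu_e(1-\mu_e)\ge\sum_F(\E\,\partial_Ff(\mu))^2\prod_{e\in F}s_eq(1-p),
\]
where $F$ ranges over sets of at most $D$ pairs. Apply the moment--cumulant formula to each monomial, grouping terms by the block that contains $\chi$. This gives
\[
\E[\chi f]=\E[\chi f(\mu)]=\sum_F\cum\bigl(\chi,(\mu_e)_{e\in F}\bigr)\,\E\,\partial_Ff(\mu).
\]
The term $F=\emptyset$ vanishes. Define
\[
c(F)=\cum\bigl(\bar I_{e_0},(\bar I_e)_{e\in F}\bigr),\qquad M_e=\frac{s_eT}{(1-p)n},
\]
so that $s_e(p-q)^2/(q(1-p))=K^2M_e$. The numerator in the definition of $\Adv$ equals $\E[\chi f]/\E\chi^2$, and $\E\chi^2\ge1/(2K)$. By Cauchy--Schwarz,
\begin{equation}\label{cumsum}
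\Adv_{\le D}^2\le4K^2\sum_{1\le|F|\le D}c(F)^2K^{2|F|}\prod_{e\in F}M_e .
\end{equation}

\paragraph{Step 2: The size of a cumulant.}
Let $\mathcal H$ be the multigraph formed by $F$ and an extra edge $e_0$. Suppose that its edges split into two nonempty sets sharing at most one vertex. By symmetry of the labels, the two families of indicators are independent, so $c(F)=0$. We may therefore assume that $\mathcal H$ is connected with minimum degree at least two. Its cycle rank is $r=|F|-|V(\mathcal H)|+2$, and $1\le r\le D$.

Call $u$, $v$ and the vertices of degree at least three \emph{nodes}. Let $b$ be the number of nodes other than $u$ and $v$. Since $\sum_z(\deg z-2)=2(r-1)$, we have $b\le2r-2$. The set $F$ splits into $b+r$ \emph{segments}, meaning paths between nodes with no interior node. Counting $e_0$ as one more segment, there are at most $3r$ segments.

Expand $c(F)$ as a sum over partitions of the edges of $\mathcal H$. The moment $\E\prod_{e\in B}\bar I_e$ vanishes if the block $B$ has a vertex of degree one. So only partitions into unions of segments contribute. There are at most $(3r)^{3r}$ of these, and each has a coefficient of size at most $(3r)^{3r}$.

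Averaging over the interior labels of a segment with $\ell$ edges and ends $z,z'$ gives $K^{-(\ell-1)}\bar I_{zz'}$. For a multiset $B'$ of pairs of nodes, let $\operatorname{rk}B'$ be the size of a spanning forest. Then
\[
\Bigl|\E\prod_{e\in B'}\bar I_e\Bigr|\le\E\prod_{e\in B'}(I_e+1/K)=\sum_{B''\subseteq B'}K^{-\operatorname{rk}B''-|B'\setminus B''|}\le2^{|B'|}K^{-\operatorname{rk}B'}.
\]
The ranks of the blocks sum to at least $b+1$, because $\mathcal H$ is connected. Hence $|c(F)|\le2^{3r}(3r)^{6r}K^{-(|V(\mathcal H)|-1)}$, and so
\begin{equation}\label{cumsize}
c(F)^2K^{2|F|}\le(6r)^{12r}K^{2(r-1)}.
\end{equation}

\paragraph{Step 3: Summing over segments.}
View $M$ as a symmetric matrix with zero diagonal. Put $\bar T=(1+\eps/2)T$. Define $\psi(z)=\bar T$ for $z\in S$ and $\psi(z)=1$ otherwise. Since $p\to0$ and $k\bar T/n=O(1/T)\to0$, we have
\begin{align*}
(M\psi)(z)&\le(1+o(1))(sT+kT\bar T/n)\le1-\eps/4&&(z\notin S),\\
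(M\psi)(z)&\le(1+o(1))\,T(1+k\bar T/n)\le(1-\eps/4)\bar T&&(z\in S).
\end{align*}
Thus $M\psi\le(1-\eps/4)\psi$. Also $M_{zz'}\le2\psi(z)\psi(z')/n$. Together these give
\begin{equation}\label{green}
\sum_{\ell\ge1}(M^\ell)_{zz'}\le\frac{8\,\psi(z)\psi(z')}{\eps n}.
\end{equation}
Finally, $k\bar T^2\le n$, so $\sum_z\psi(z)^j\le2n\bar T^{j-2}$ for every $j\ge2$.

\paragraph{Step 4: Summing over shapes.}
Fix $r$. There are at most $2r(2r)^{6r}$ ways to choose $b$ and to specify which nodes each segment joins. Fix one such choice. Sum $\prod_{e\in F}M_e$ over the segments using \eqref{green}, and then over the positions of the $b$ free nodes. The result is at most
\[
\Bigl(\frac8{\eps n}\Bigr)^{b+r}\bar T^{\deg u+\deg v-2}\prod_{z\text{ free node}}2n\bar T^{\deg z-2}\le\Bigl(\frac{C_\eps T^2}n\Bigr)^r,
\]
because the exponents of $\bar T$ add up to $2r$. Here degrees are taken in $\mathcal H$, and $C_\eps$ depends only on $\eps$. Combining this with \eqref{cumsum} and \eqref{cumsize}, and enlarging $C_\eps$, we obtain
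\[
\Adv_{\le D}^2\le4\sum_{r=1}^D\Bigl(\frac{C_\eps D^{18}K^2T^2}n\Bigr)^r\le4\sum_{r\ge1}\bigl(C_\eps n^{-\eps/5}\bigr)^r\le n^{-\eps/6}.\qed
\]

\subsection{Proof of Proposition~\ref{prop:na}}

Query each vertex of a fixed set $S$ of size $k=o(n)$ once. Let $S_0\subset S$ have size $\lfloor k/2\rfloor$. By Lemma~\ref{lem:finish}(a), it suffices to cluster $S_0$.

We use $R,H,N,\alpha,\tau$ from Section~\ref{sec:oracle} with $\rho=w$, but with different layers. Put $N'=\lfloor kN/n\rfloor$. Fix $R$ disjoint chains $L_1,\dots,L_{2H-1}$. The odd layers have size $N$ and lie outside $S$. The even layers have size $N'$ and lie in $S\setminus S_0$. For a pair with exactly one queried endpoint, let $B_{zz'}$ indicate that this endpoint returned the other. Put $Q=wq$, $\Delta=w(p-q)$ and $\alpha_l=|L_l|\Delta/K$.

Fix distinct $u,u'\in S_0$ and condition on their labels. In one chain, set $L_0=\{u\}$ and $x_0(u)=1$, and define
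\[
x_l(z')=\frac1{\alpha_l}\sum_{z\in L_{l-1}}x_{l-1}(z)(B_{zz'}-Q),\qquad
Z=\frac1\Delta\sum_{z\in L_{2H-1}}x_{2H-1}(z)(B_{u'z}-Q).
\]
Let $X_l=\sum_{z\in L_l}x_l(z)e_{\sigma_z}\in\mathbb R^K$, where $e_b$ is the $b$th basis vector, and let $\omega_l=\E\|x_l\|^2$.

Expose labels and edges one layer at a time. Given the earlier layers, the pairs $(\sigma_{z'},x_l(z'))$ for $z'\in L_l$ are i.i.d. Given also $\sigma_{z'}=b$, the variable $x_l(z')$ has mean $\Delta X_{l-1}(b)/\alpha_l$ and variance at most $\alpha_l^{-2}\sum_zx_{l-1}(z)^2(Q+\Delta\one\{\sigma_z=b\})$. Hence $X_l$ is a martingale started at $e_{\sigma_u}$, and
\[
\E\|X_l-X_{l-1}\|^2\le\omega_l,\qquad
\omega_l\le\frac{\omega_{l-1}}{\tau_l}+\frac K{|L_l|}\E\|X_{l-1}\|^2 .
\]
Here $\tau_l=\tau$ for odd $l$, and $\tau_l=\tau':=\tau N'/N$ for even $l$.

By the choice of $k$, we have $\tau\to\infty$, $\tau\tau'=\Omega(\log n)$ and $K/N'\le n^{-c_0}$. Put $\eta=K/N+K/(N'\tau)$. Both $\eta$ and $\eta/\tau'$ are at most $2K/N'$. As long as $\E\|X_l\|^2\le2$, the recursion gives
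\[
\omega_{2i+1}\le\tau^{-1}(\tau\tau')^{-i}+4\eta,\qquad
\omega_{2i+2}\le(\tau\tau')^{-i-1}+10K/N'.
\]
These bounds sum to $o(1)$ over all layers. Since $\E\|X_l\|^2\le1+\sum_{1\le l'\le l}\omega_{l'}$, induction shows that they hold throughout. In particular $\E\|X_{2H-1}-e_{\sigma_u}\|^2=o(1)$.

Given the chain, $Z$ has mean $X_{2H-1}(\sigma_{u'})$ and variance at most $2\|x_{2H-1}\|^2/\Delta$. Moreover
\[
\frac{\omega_{2H-1}}\Delta\le n^{-\omega(1)}+\frac4{\alpha_1}+\frac4{\alpha_2\tau}=o(1),
\]
because $\alpha_2=\Omega(ka/(n\log^2n))\to\infty$. Therefore $\E(Z-\one\{\sigma_u=\sigma_{u'}\})^2=o(1)$, and the rule $Z\ge1/2$ errs with probability at most $1/10$.

The $R$ chains are independent given $\sigma_u$ and $\sigma_{u'}$. Their majority errs with probability at most $2^R10^{-R/2}\le n^{-4}$. A union bound over pairs finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:test}}

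Work in one copy, and put $Q=\rho q$ and $\Delta=\rho(p-q)$. Each pair is used in only one direction. So, given the labels, the steps are independent Bernoulli variables with means $Q+\Delta\one\{\text{same label}\}$. The labels of the layers are i.i.d.\ uniform. Let $\Pi$ be the orthogonal projection of $\mathbb R^K$ onto $\one^\perp$, and define
\[
\mathcal M=\alpha I+\frac{NQ}K\one\one^\top,\qquad\text{so that}\qquad
\mathcal M^l=\alpha^lI+\frac{\delta^l-\alpha^l}K\one\one^\top .
\]

\paragraph{Step 1: Path counts.}
Consider the paths from $U$, with $U$ as layer $0$ and $L_*$ as layer $j$. Let $y_l(z)$ be the number of paths to a vertex $z$ of layer $l$. Define vectors in $\mathbb R^K$ by
\[
Y_l=\sum_zy_l(z)e_{\sigma_z},\qquad W_l=\sum_zy_l(z)^2e_{\sigma_z}.
\]
Then $Y_0=W_0=te_c$. Given the layers up to $l$, the pairs $(\sigma_z,y_{l+1}(z))$ are i.i.d. Given also $\sigma_z=b$, the count $y_{l+1}(z)$ has mean $\frac KN(\mathcal MY_l)(b)$ and variance at most $\frac KN(\mathcal MW_l)(b)$. Consequently
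\begin{gather}
\mu_l:=\E Y_l=t\mathcal M^le_c,\qquad\mu_l(b)\le t\bigl(\alpha^l\one\{b=c\}+\delta^l/K\bigr),\label{mean}\\
\E W_{l+1}(b)\le(\mathcal M\,\E W_l)(b)+\frac KN\,\E\bigl[(\mathcal MY_l)(b)^2\bigr].\label{Wrec}
\end{gather}
For $f\in\mathbb R^K$, the sequence $\langle\mathcal M^{l-l'}f,Y_{l'}\rangle$, $0\le l'\le l$, is a martingale. Its $l'$th value is a sum of conditionally independent terms. Bounding the variance of each term by its second moment gives
\begin{equation}\label{mart}
\Var\langle f,Y_l\rangle\le\sum_{l'=1}^l\sum_b\E W_{l'}(b)\,(\mathcal M^{l-l'}f)(b)^2 .
\end{equation}

\paragraph{Step 2: Paths rarely merge.}
We claim that, coordinatewise,
\begin{equation}\label{merge}
\E W_l\le14\mu_l\qquad(0\le l\le j).
\end{equation}
Put $\eta_l=t(K\alpha^l+\delta^l)/N$. All entries of $t\mathcal M^l$ are at most $\eta_lN/K$. Also $\eta_{l+1}\ge2\eta_l$, and $\eta_j\le1$ by \eqref{C3}.

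Suppose that $\E W_{l'}\le C_l\mu_{l'}$ for all $l'\le l$. This holds for $l=0$ with $C_0=1$. Apply \eqref{mart} with $f=\mathcal Me_b$, and bound one of the two factors $\mathcal M^{l-l'}f$ by its largest entry. Since $\langle\mu_{l'},\mathcal M^{l+1-l'}e_b\rangle=\mu_{l+1}(b)$, we get
\[
\frac KN\Var\bigl((\mathcal MY_l)(b)\bigr)\le C_l\,\mu_{l+1}(b)\sum_{l'=1}^l\eta_{l'}\le C_l\,\eta_{l+1}\,\mu_{l+1}(b).
\]
The squared mean satisfies $\frac KN\mu_{l+1}(b)^2\le\eta_{l+1}\mu_{l+1}(b)$. By \eqref{Wrec}, we may therefore take $1+C_{l+1}=(1+C_l)(1+\eta_{l+1})$. It follows that $1+C_j\le2e^2<15$, which proves \eqref{merge}.

\paragraph{Step 3: The label profile concentrates.}
Let $\zeta=\Pi Y_{j-1}/(t\alpha^{j-1})$, so that $\E\zeta=\Pi e_c$. For $f\perp\one$ we have $\mathcal Mf=\alpha f$. Then \eqref{mean}, \eqref{mart}, \eqref{merge} and \eqref{C1} give
\[
\Var\langle f,\zeta\rangle\le14\sum_{l=1}^{j-1}\Bigl(\alpha^{-l}f(c)^2+\tau^{-l}\frac{\|f\|^2}K\Bigr)\le\frac{28}Af(c)^2+\frac{14}{A\sqrt K}\|f\|^2 .
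\]
Hence the covariance matrix $\Sigma_\zeta$ has Frobenius norm at most $42/A$.

Steps 1--3 also apply to the paths from $u$, with $t=1$ and depth $i\le j$. They give a vector $\xi$, independent of $\zeta$, with $\E\xi=\Pi e_{\sigma_u}$ and $\|\Sigma_\xi\|_F\le42/A$. Therefore
\begin{align*}
\E\langle\xi,\zeta\rangle&=\one\{\sigma_u=c\}-1/K,\\
\Var\langle\xi,\zeta\rangle&=(\E\xi)^\top\Sigma_\zeta\,\E\xi+(\E\zeta)^\top\Sigma_\xi\,\E\zeta+\operatorname{tr}(\Sigma_\xi\Sigma_\zeta)=O(1/A).
\end{align*}

\paragraph{Step 4: The meeting layer.}
Let $\mathcal F$ consist of all labels and steps before $L_*$. Given $\mathcal F$, the triples $(\sigma_z,x(z),y(z))$ for $z\in L_*$ are i.i.d., and $x(z)$ and $y(z)$ are independent given $\sigma_z$. Their covariance is thus the covariance of their conditional means, which is $\frac{\Delta^2}Kt\alpha^{i+j-2}\langle\xi,\zeta\rangle$. Each of the $N/2$ terms of $Z$ has twice this mean. Since $\alpha=N\Delta/K$,
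\[
\E[Z\mid\mathcal F]=\Lambda\langle\xi,\zeta\rangle .
\]

The counts are nonnegative, so for a matched pair $\{z,z'\}$,
\[
\E\Var(Z\mid\mathcal F)\le\frac N2\,\E\bigl[(x(z)^2+x(z')^2)(y(z)^2+y(z')^2)\bigr].
\]
Given only $\sigma_z$ and $\sigma_{z'}$, the $x$-counts are independent of the $y$-counts. By \eqref{merge},
\[
\E[y(z)^2\mid\sigma_z=b]=\frac KN\E W_j(b)\le\frac{14t}N\bigl(K\alpha^j\one\{b=c\}+\delta^j\bigr),
\]
and the analogous bound holds for $x$. Averaging over the labels and using $\alpha\le\delta$ gives
\[
\E\Var(Z\mid\mathcal F)=O\bigl(t(K\alpha^{i+j}+\delta^{i+j})/N\bigr).
\]
Together with Step 3 and \eqref{C2}, this yields
\[
\Var(Z/\Lambda)=O\Bigl(\frac1A+\frac N{Kt\alpha^{i+j}}+\frac N{K^2t\tau^{i+j}}\Bigr)=O(1/A),
\]
with absolute constants.

If $A$ is large enough, Chebyshev's inequality shows that one copy errs with probability at most $1/10$. The copies are independent given the labels of $V_0$. So the majority errs with probability at most $2^R10^{-R/2}\le n^{-4}$.\qed

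\subsection{Proof of Lemma~\ref{lem:cascade}}

Since $w$ is constant and $N/n=\Theta(\log^{-2}n)$, we have
\[
\frac{Aa}{\log^3n}\le\alpha\le a,\qquad\delta\le d,\qquad\tau\ge\frac{AT}{\log^3n}\ge A\log^5n .
\]
Condition \eqref{S} therefore gives $t_h=1$, $h\le H$, and \eqref{C1}.

\paragraph{Step 1: The cost of one level.}
Put $b_r=Kt_r\delta^{r-1}$. By the definition of $t_r$,
\[
b_r\le K\delta^{r-1}+\frac{AN}{\alpha\,\tau^{r-1}}+\frac{AN}{K\tau}\Bigl(\frac\delta{\tau^2}\Bigr)^{r-1}.
\]
The last term is geometric in $r$, so on $1\le r\le h$ it is largest at an endpoint. At $r=1$ it is at most $m$. At $r=h$ it is at most $K\delta^{h-1}$, because $t_h=1$. Since $N/\alpha=n/(wa)$, we obtain for $2\le r\le h$
\begin{equation}\label{level}
b_r\le2Kd^{h-1}+m+\frac{An}{wa\,\tau^{r-1}}=O\Bigl(\frac n{a\log^5n}\Bigr).
\end{equation}
The last estimate uses \eqref{S} and $m\le n^{1-c_0}/a$. In particular the sets $S_r$ have total size $o(n)$ and fit in $V_0\setminus S$. Also
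\[
t_r(K\alpha^r+\delta^r)\le b_r(\alpha+\delta/K)\le2ab_r\le N,
\]
so \eqref{C3} holds for the $(r-1,r)$-test with $t=t_r$. Condition \eqref{C2} holds by the definition of $t_r$.

\paragraph{Step 2: Correctness.}
By the Chernoff bound, w.h.p.\ each $S_r$ with $g\le r\le h$ contains at least $t_r$ vertices of every community. Condition on such labels of $V_0$. Let $U^*_{r,c}$ be the first $t_r$ vertices of $S_r\cap V^c$, which is now a deterministic set.

Consider the tests between pairs in $S_h$, and the tests of each $u\in S_{r-1}$ against each $U^*_{r,c}$. There are at most $2n^2$ of them, and each is a fixed function of $G$ and the oracle's coins. By Lemma~\ref{lem:test}, w.h.p.\ all are correct. On this event, downward induction on $r$ shows that the algorithm runs exactly these tests, up to renaming of the classes. It therefore labels $S$ correctly. The path counts are computed layer by layer in polynomial time.

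\paragraph{Step 3: The budget.}
The expected number of paths from one vertex to a given layer at depth $l$ is $\delta^l$. Exploring a vertex to depth $r$ thus takes at most $1+2R\sum_{l=1}^{r-1}\delta^l\le5R\delta^{r-1}$ queries in expectation. For $r=1$ it takes exactly one. The expected cost of $S_g,\dots,S_h$ is $O(\log^3n\cdot\max_{g\le r\le h}b_r)$, and that of $S$ is $O(|S|d^{g-2}\log n)$. Markov's inequality and \eqref{level} give the stated bounds. All explorations run in parallel, in $h$ rounds.\qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:region}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:cascade} with $g=2$ and $|S|=\lceil(1+\eps/2)\ks\rceil$. By \eqref{S} and $\tau\ge\log^5n$, the overhead \eqref{overhead} is $O(n/(a\log n))=o(\ks)$. Lemma~\ref{lem:finish}(b) then recovers all labels with one more round of at most $n/a=o(\ks)$ queries. The two lemmas fail with total probability $o(1)$, so no independence between them is needed. The learner stops if it would exceed its budget, which happens with probability $o(1)$.

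For the second claim, take $|S|=\lceil(1+\eps/2)n\log n/(wa)\rceil$ and use Lemma~\ref{lem:finish}(a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:region}]
Here $T=d^{2\theta-1}$ and $\theta>1/2$. For large $C$, assumption \eqref{A} holds with $c_0=\kappa/2$, and we have $T\ge\log^8n$ and $KT\le n^{1/2-\Omega(1)}$.

Let $h$ be the least integer satisfying the second and third inequalities of \eqref{S}, and let $\phi$ be as in \eqref{exponents}. Since $\log n\le d^{1/C}$ and $d\le n^{1/C}$,
\begin{equation}\label{depth}
d^h=n^{\phi+O(1/C)}.
\end{equation}
In particular $h\ge2$ for large $C$. The inequality $(1-\kappa)/(2\theta)<1-\kappa$ holds because $\theta>1/2$. The inequality $(1-2\kappa)/(4\theta-2)<1-\kappa$ rearranges to $4(1-\kappa)(1-\theta)<1$. Thus $\kappa+\phi<1$, and the last inequality of \eqref{S} holds for large $C$. Now apply Theorems~\ref{thm:it}, \ref{thm:ld} and~\ref{thm:main}.
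\end{proof}

\section{Omitted proofs from Section~\ref{sec:sub}}

We take $C$ large enough for the proof of Corollary~\ref{cor:region} and for $sa=d^\nu\ge\log^3n$. Constants in $O(1/C)$ depend only on $\kappa,\theta,\nu$.

\begin{proof}[Proof of Lemma~\ref{lem:subhard}]
Define robust sets as in the proof of Theorem~\ref{thm:it}(b), using the edges of $\Gs$. As before, w.h.p.\ every robust set lies in one community. Given typical labels, a set $X\subset V^b$ with $1\le|X|\le|V^b|/2$ has a cut in $V^b$ of mean at least $|X|sa/3$. By \eqref{tail}, that cut has size at most $2J|X|$ with probability at most $n^{-2|X|}$. A union bound shows that w.h.p.\ all communities are robust. They are therefore the maximal robust sets.

The second claim follows from Theorem~\ref{thm:ld}, since $sT+kT^2/n\le1/2+o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:subeasy}]
Write $\alpha_s,\delta_s,\tau_s$ for the layered parameters with $\rho=s$. We keep $\tau$ for the oracle.

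\paragraph{Step 1: A test in the subsample.}
Put $\lambda=\alpha_s/\delta_s=a/(a+d)$, so that $\tau_s=\lambda\alpha_s$ and $d^{\theta-1}/2\le\lambda\le d^{\theta-1}$. Let $j$ be the largest integer with $\lambda^{-2j}\le K$. Then $1\le j\le H$ for large $C$. Since $\alpha_s=\Theta(d^\nu/\log^2n)$,
\[
d^{2j}=n^{\kappa/(1-\theta)+O(1/C)},\qquad\alpha_s^{2j}=n^{\beta+O(1/C)} .
\]
We have $\beta<\kappa<1-\kappa$, so $\alpha_s^{2j}\le N/K$ for large $C$. Set
\[
t=\bigl\lceil AN/(K\alpha_s^{2j})\bigr\rceil\le2AN/(K\alpha_s^{2j}).
\]

We check the hypotheses of Lemma~\ref{lem:test} for the $(j,j)$-test in $\Gs$. Condition \eqref{C1} holds because $\alpha_s\to\infty$ and
\[
\sum_{l=1}^j\tau_s^{-l}\le\lambda^{-j}\sum_{l\ge1}\alpha_s^{-l}\le\frac{2\sqrt K}{\alpha_s}.
\]
Condition \eqref{C2} holds because $K\tau_s^{2j}=K\lambda^{2j}\alpha_s^{2j}\ge\alpha_s^{2j}$. For \eqref{C3}, note that $\delta_s^j=\lambda^{-j}\alpha_s^j\le K\alpha_s^j$, so
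\[
t(K\alpha_s^j+\delta_s^j)\le4AN/\alpha_s^j\le N .
\]

\paragraph{Step 2: Producing the seeds.}
Fix $S\subset V_0$ of size $\lceil20Kt\log n\rceil=n^{1-\beta+O(1/C)}$. W.h.p.\ it contains at least $t$ vertices of every community. Let $h$ be as in \eqref{depth}, and let $g$ be the least integer with $d^{g-1}\ge n^{\beta/(2\theta)}$. Then $g\ge2$. Since $\beta/(2\theta)<\phi$, we also have $g\le h$ for large $C$.

By Lemma~\ref{lem:cascade}, the cascade labels $S$ correctly w.h.p. The terms in its budget satisfy
\[
Kd^{h-1}=n^{\kappa+\phi+O(1/C)},\qquad m=n^{1-\kappa+o(1)},
\]
\[
\max\Bigl\{\frac n{a\tau^{g-1}},\ |S|d^{g-2}\Bigr\}\le n^{1-\beta(2\theta-1)/(2\theta)+O(1/C)} .
\]
As $\beta<\kappa$, we have $1-\kappa\le\gamma^\star$. The total is therefore $n^{\gamma^\star+O(1/C)}\le n^\gamma$ for large $C$.

\paragraph{Step 3: Labeling the remaining vertices.}
For each label $c$, let $U_c$ be the first $t$ vertices of $S\cap V^c$. These sets are determined by the labels of $V_0$, and w.h.p.\ Step 2 has found them. Test every $u\in V_0\setminus S$ against every $U_c$ with the $(j,j)$-test in $\Gs$. By Step 1, Lemma~\ref{lem:test} and a union bound, w.h.p.\ all of $V_0$ is then labeled correctly.

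Finally, given typical labels, each $v\notin V_0$ has in expectation at least $sa/3$ neighbors in $V_0\cap V^{\sigma_v}$ in $\Gs$. By \eqref{tail}, w.h.p.\ every such $v$ has more than $J$ of them. Lemma~\ref{lem:basic}(ii) shows that no other community contains that many neighbors of $v$, which identifies $\sigma_v$. All steps take polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Take $C$ large enough for both lemmas. Statements 1 and 2 are Lemma~\ref{lem:subhard}, and statement 3 is Lemma~\ref{lem:subeasy}.
\end{proof}

\end{document}
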